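# Security Analysis of Nearest-Out Centroid Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector that learns online from a window of $n$ points must discard an old point whenever it accepts a new one. Kloft and Laskov bounded the effect of poisoning for removal rules that ignore the new point. For the nearest-out rule, which discards the new point's nearest neighbor, they gave a greedy attack, simulations and a heuristic. We provide a worst-case analysis of this rule.

For an attacker who controls all traffic in $\mathbb R^d$, $d\ge2$, the optimal long-run displacement per $n$ injections is $\Theta(\min\{1,d/\log n\})$ radii. It is asymptotic to $2d/\log_2 n$ when $d\ll\log n$, and it tends to $2/\sqrt3$ when $d\gg\log n$ and $n\to\infty$. In part of the intermediate range we identify it with a sphere packing problem.

We then show that limiting the attacker's bandwidth, which protects the average-out learner, does not protect this one. In an infinite-dimensional feature space, or one with $O(\log n)$ unused directions, any fixed positive share of the traffic suffices to steer the centroid of a large window along any prescribed path. The attack uses $O(n)$ points and never observes the learner.

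## 1 Introduction

A detector that retrains on the traffic it monitors gives every sender some influence over its model. In a poisoning attack, the sender submits points that look normal but drag the model toward a malicious target. A security analysis has to establish how much traffic this takes under the best possible strategy.

The basic test case is the centroid detector, which accepts the points within a fixed radius of the mean of its training data. Nelson and Joseph (2006) showed that if nothing is forgotten, the attacker's effort is exponential in the desired displacement. Kloft and Laskov (2010, 2012) studied a window of fixed size $n$. For the average-out and random-out rules they proved that $n$ injections gain one radius. For average-out they also proved that an attacker with a fraction $\nu$ of the traffic achieves an expected displacement of at most $\nu/(1-\nu)$, however long the attack lasts.

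The nearest-out rule is the natural candidate for a safer learner, since it changes the centroid as little as possible at every step. It is also harder to analyze, because each injection alters the Voronoi cells that constrain the next one. Kloft and Laskov therefore optimized a single step. A volume heuristic led them to a progress of about $n^{-1/d}$ radii per $n$ greedy injections. They left the rule out of their bandwidth analysis on the grounds that it is within a constant of average-out. We know of no later work that determines its optimal attack or its behavior under limited bandwidth.

This paper addresses both questions. Write
$$L=\frac{\log_2 n}{d},$$
and let $v$ be the largest sustainable displacement per $n$ injections.

1. *Low dimension.* For all $n,d\ge2$ we have $v=\Theta(1/(1+L))$, and $v\sim2/L$ as $L\to\infty$. The optimal attack is thus much faster than the heuristic rate $2^{-L}$. Still, in fixed dimension the rule raises the attacker's effort per radius from $n$ to order $n\log n$.
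2. *High dimension.* For $L\le1/70$ and large $n$, the rate is an explicit function of an optimal packing distance. It tends to $2/\sqrt3$ as $L\to0$ and $n\to\infty$.
3. *Limited bandwidth.* If the feature space has spare directions, the critical traffic ratio for large windows is zero. No analogue of the bound $\nu/(1-\nu)$ holds.

Section 2 fixes the model. Sections 3 and 4 each construct an attack and then bound all attacks. Sections 5 and 6 treat bandwidth and false positive constraints, and Section 7 discusses related work. The longer proofs are in the Appendix.

## 2 Learning and Attack Models

### 2.1 The Nearest-out Learner

The learner stores points $x_1,\dots,x_n\in\mathbb R^d$, where $n,d\ge2$, with centroid $c=\frac1n\sum_i x_i$. We scale its radius to $1$. A new point $x$ is accepted if $\|x-c\|\le1$, and it then replaces a nearest stored point $x_i$. We say that *slot* $i$ makes a *move* of *length* $\ell=\|x-x_i\|$. Thus
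$$\ell\le\|x-x_j\|\quad\text{for all }j. \tag{1}$$
Ties may be broken in any way. In Sections 2–4 we assume that the initial centroid is $c_0=0$ and that the initial margin $\gamma=1-\max_i\|x_i\|$ is positive.

### 2.2 Poisoning Attack

Until Section 5, the attacker knows the stored points and supplies every new one. Time $t$ means the state after $t$ accepted injections.

**Definition 1.** Fix a unit attack direction $a$. The *displacement* at time $t$ is $D_t=c_t\cdot a$. The *optimal progress rate* is
$$v=\sup_{\text{attacks}}\ \limsup_{t\to\infty}\frac{nD_t}{t}.$$

On this scale the average-out learner has rate $1$. Our bounds on $v$ hold for every admissible initial set. They rest on three consequences of (1).

**Lemma 2.**

(a) Every move has length at most $4$, so it shifts the centroid by at most $4/n$.

(b) If each of two slots has a move of length at least $\varepsilon$ among its last $m$ moves, then the slots are at least $\varepsilon4^{-m}$ apart.

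(c) If some other slot is within $\delta$ of a point $z$, then a move of slot $i$ at most halves $\|x_i-z\|+\delta$.

*Proof.* (a) The first move has length at most $2$. By induction, the previous injection lies within $1+4/n\le3$ of the current centroid. Now apply (1).

(b) Just after the later of the two long moves, the distance is at least $\varepsilon$. At most $2m$ moves of the pair follow. Each at most halves the distance, because $\|x_i-x_j\|\le\ell+\|x-x_j\|\le2\|x-x_j\|$.

(c) By (1), $\ell\le\|x-z\|+\delta$. Hence $\|x_i-z\|\le2\|x-z\|+\delta$. ∎

We write $B(z,R)$ for a closed ball and use two standard facts.

* **Volume bounds.** A $\lambda$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has at most $(1+2R/\lambda)^k$ points. A maximal one is a $\lambda$-cover and has at least $(R/\lambda)^k$ points.
* **Codes.** For $0<\rho<1$, there are at least $e^{k\rho^2/2}$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $\rho$. Indeed, the caps $\{x:x\cdot e\ge\rho\}$ around a maximal such set cover the sphere, and each has measure at most $e^{-k\rho^2/2}$ (Ball, 1997).

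## 3 Poisoning Attack in Low Dimension

A long move leaves a slot isolated, whereas most of the $n$ slots in a bounded region have a neighbor at distance about $2^{-L}$ or less. An isolated slot can, however, rejoin the others by halving its distance to them about $L$ times. We show that this is optimal to first order.

### 3.1 An Optimal Attack

The attack is built from two maneuvers.

*Walk.* Suppose a path of length $s$ stays at distance at least $H$ from all other slots. A slot can follow it in $\lfloor s/H\rfloor+1$ moves, each shorter than $H$.

*Descent.* Suppose a slot is at $y+Ha$, and every other slot satisfies $x_j\cdot a\le y\cdot a$ and $\|x_j-y\|\ge\delta$, where $\delta\le H$. Then $\|y+sa-x_j\|\ge\sqrt{s^2+\delta^2}$ for all $s\ge0$. So the slot can halve its height until the height is below $\delta$, and then move to $y$. This takes at most $\log_2(H/\delta)+2$ moves.

The attacker first collects the slots. The following lemma is proved in Appendix A.1.

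**Lemma 3.** With $O(n(1+L+\log(1/\gamma)))$ injections, the slots can be brought to distinct positions in a ball $B(z,2^{-L}/100)$ with $\|z\|\le1/8$.

After that, the attacker repeatedly carries the rearmost slot to the front.

**Proposition 4.** Let $\sigma=(2-(1+L)^{-1/2})/n$. After the injections of Lemma 3, the attack can continue in rounds of at most $L+O(\sqrt{1+L})$ injections, so that the displacement after $k$ rounds is at least $k\sigma-2$.

*Proof.* Take $z$ as the origin. Put $H=1/(16\sqrt{1+L})$ and $\delta=H2^{-L}$, so that $\sigma n=2-16H\ge1$. The collected slots lie in $B(0,H)$. Call their positions $y_{1-n},\dots,y_0$, in order of increasing $a$-coordinate.

The ball of radius $H$ in $a^\perp$ contains a $\delta$-separated set of size $N\ge2^{L(d-1)}=n2^{-L}\ge\delta/\sigma$. Let $w_1,w_2,\dots$ run through this set cyclically, and define
$$y_k=(2H+k\sigma)a+w_k\qquad(k\ge1).$$
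Each such $y_k$ is at least $\delta$ from all earlier $y_j$ and has a larger $a$-coordinate.

Round $k$ takes the slot at $y_{k-n}$ to $y_k$ in three stages.

1. Move it to $y_{k-n}-Ha$. Since it is rearmost, it is the unique nearest slot to that point.
2. Walk sideways to distance $2H$ from the axis, forward to the level $y_k\cdot a+H$, and sideways to $y_k+Ha$. This path has bounded length and clearance $H$, so it takes $O(1/H)$ moves.
3. Descend to $y_k$ in at most $L+2$ moves.

It remains to check acceptance. Let a move go from $x'$ to $x$, and let $c'$ be the mean of the other slots. Then
$$x-c=\tfrac1n(x-x')+(1-\tfrac1n)(x-c'),\qquad\|x-x'\|\le H.$$
For all $j$ we have $|y_j\cdot a-\sigma j_+|\le2H$, where $j_+=\max(j,0)$. The mean of $j_+$ over $k-n<j<k$ lies between $k-n/2$ and $(k-n)_++n/2$. Hence $|(x-c')\cdot a|\le\sigma n/2+5H$. The component of $x-c'$ in $a^\perp$ has norm at most $3H$. So $\|x-c'\|\le\sigma n/2+8H=1$, and $x$ is accepted.

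Averaging $y_{k-n+1},\dots,y_k$ gives the stated displacement. ∎

### 3.2 Attack Effectiveness

To bound all attacks, we use the fact that old points hold the centroid back. The accounting is in the spirit of Little's (1961) law.

**Lemma 5.** Let $h,W,\bar A>0$, and set $D_{-\infty}=0$. Suppose that at each time $t\ge1$ the slots can be given ages $A_i\in\{1,\dots,t,\infty\}$ with
$$x_i\cdot a\le D_{t-A_i}+h\quad\text{for all }i,\qquad\frac1n\sum_i\min(A_i,W)\ge\bar A.$$
Then $D_t\le h(t+W)/\bar A$ for all $t$.

*Proof.* Use induction on $t$. The induction hypothesis gives $D_{t-A_i}\le h(t+W-\min(A_i,W))/\bar A$, and this also holds when $A_i=\infty$. Add $h$ and average over $i$. ∎

The next lemma says that after a long move, almost every slot needs about one further move per halving of scale. Lemma 2(b) alone would lose a factor of two, since slots can move toward each other. The proof, in Appendix A.2, shows that only a few slots can profit from such cooperation.

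**Lemma 6.** Let $J\ge3$ and $B\ge1$ be integers, and let $0<\varepsilon\le\Lambda$. Suppose that at time $t$ some $k$ slots lie in a ball of radius $\Lambda$, and that each has made a marked move of length at least $\varepsilon$. Then the total number of moves they have made since their marked moves is at least
$$B(J-2)\left[k-\left(9\Lambda\,2^{J(B+3)}/\varepsilon\right)^d\right].$$

**Theorem 7.** Every attack satisfies $D_t\le2(t/n+1)$. If $L$ exceeds an absolute constant, every attack also satisfies
$$D_t\le\left(2+O(L^{-1/2})\right)\left(\frac t{nL}+1\right).$$
Consequently, with absolute implied constants,
$$v=\Theta\!\left(\frac1{1+L}\right)\ \text{ for all }n,d\ge2,\qquad v=\frac{2+O(L^{-1/2})}{L}\ \text{ as }L\to\infty.$$

*Proof.* For the first bound, give a slot last moved at time $s$ the age $t-s+1$, and give an unmoved slot the age $\infty$. The finite ages are distinct, so Lemma 5 applies with $h=1$, $W=n$ and $\bar A=n/2$.

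For the second bound, set
$$M=\lfloor L\rfloor,\quad\varepsilon=L^{-2},\quad\Lambda=4L+2,\quad J=\lceil\sqrt L\rceil,\quad B=\lfloor L/J\rfloor-5.$$
Put $L'=B(J-2)=L-O(\sqrt L)$ and $\theta=2^{-J}$, and note that $L'\le M$. For large $L$ we have $9\Lambda/\varepsilon\le2^J$. The subtracted term in Lemma 6 is then at most $2^{(L-J)d}\le\theta n$.

Fix $t$. Consider the last move of slot $i$ with length at least $\varepsilon$, and its $M$-th last move. Let $s_i$ be the later of the times of those that exist, and put $A_i=t-s_i+1$. If neither exists, put $A_i=\infty$.

After time $s_i$, or after time $0$ if $A_i=\infty$, the slot has made fewer than $M$ moves, all shorter than $\varepsilon$. Therefore
$$x_i\cdot a\le D_{t-A_i}+1+1/L.$$

Order the ages as $A_{(1)}\le\dots\le A_{(n)}$. We claim that
$$\min(A_{(k)},nL)\ge L'(k-\theta n). \tag{2}$$
This is clear if $A_{(k)}>nL$. Otherwise, Lemma 2(a) shows that the $k$ youngest slots lie within $\Lambda$ of $c_t$. Each of them either has made $M\ge L'$ moves from time $s_i$ on, or made a move of length at least $\varepsilon$ at time $s_i$. Apply Lemma 6 to those of the second kind. Together the $k$ slots have made at least $L'(k-\theta n)$ moves within the last $A_{(k)}$ steps, which proves (2).

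Lemma 5 now applies with $h=1+1/L$, $W=nL$ and $\bar A=nL'(1/2-\theta)$. This gives the second bound. The matching lower bounds on $v$ follow from Proposition 4. ∎

**Corollary 8.** If $\gamma$ is bounded below by a positive constant, then $\Theta(Dn(1+L))$ injections are necessary and sufficient to reach a displacement $D\ge4$.

*Proof.* Combine the bounds on $D_t$ in Theorem 7 with Lemma 3 and Proposition 4. ∎

## 4 Poisoning Attack in High Dimension

In high dimension each slot can have a lane of its own, and no descent is needed. Let $\Delta(N,k)$ be the largest minimum distance among $N$ points in the unit ball of $\mathbb R^k$, and let
$$G(\Delta)=\frac{2\Delta}{\sqrt{4+\Delta^2}}.$$

### 4.1 An Optimal Attack

**Proposition 9.** Suppose $w_1,\dots,w_n\in a^\perp$ have mean zero, norms at most $1$ and pairwise distances at least $\Delta>0$. Then $v\ge\frac n{n+1}G(\Delta)$.

*Proof.* Put $g=\frac n{n+1}G(\Delta)$. Extend $(w_k)$ periodically and define
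$$y_k=(gk/n)a+(g/\Delta)w_k.$$
Suppose the learner stores $y_{k-n},\dots,y_{k-1}$. The point $y_k$ is at distance $g$ from $y_{k-n}$ and strictly farther from the others. It is accepted, because
$$\|y_k-c\|^2\le\left(\frac{g(n+1)}{2n}\right)^2+\frac{g^2}{\Delta^2}\le1.$$
Each injection thus gains $g/n$.

It remains to reach this configuration. It belongs to the open set $\mathcal U$ of configurations of distinct points at distance less than $1$ from their mean. So does the configuration of Lemma 3. The set $\mathcal U$ is path-connected, since it is a convex open set with finitely many subspaces of codimension $d\ge2$ removed.

Along a path in $\mathcal U$, all pairwise distances and all margins are at least some $\lambda>0$. Subdivide the path so that each point changes by less than $\lambda/4$ per segment, and update the slots one at a time. Each update is accepted and replaces the intended slot. This takes finitely many injections. ∎

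### 4.2 Attack Effectiveness

**Theorem 10.** Let $\Delta_0^2=1+1/\sqrt2$. For every $\eta>0$ there is an integer $K$ such that, for all $n\ge2K$ and $d\ge2$,
$$G\big(\Delta(Kn,d-1)\big)-\eta\ \le\ v\ \le\ G\big(\max\{\Delta(\lceil n/K\rceil,d-1),\Delta_0\}\big)+\eta.$$

*Proof.* Fix $\delta>0$, small in terms of $\eta$.

(a) *Lower bound.* Start with an optimal packing of $Kn$ points in the unit ball of $a^\perp$. We pass to a subset that is nearly centered.

Suppose the current set lies in $B(z,R)$ with $R\le1$, and its mean $m$ satisfies $\|m-z\|>\delta$. Its mean squared distance to $m$ is then at most $R^2-\delta^2$. By Markov's inequality, a fraction at least $\delta^2/2$ of it lies in $B(m,\sqrt{R^2-\delta^2/2})$. Keep that part and repeat.

This stops within $2/\delta^2$ steps, so for large $K$ at least $n$ points remain. Their mean is within $\delta$ of the center of the final ball. The mean of a random $n$-subset differs from it by at most $1/n$ in mean square. So some $n$ points lie within $1+\delta+n^{-1/2}$ of their own mean. Translate, rescale and apply Proposition 9.

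(b) *Upper bound.* Let $\Delta$ be the maximum in the statement and put $\kappa=G(\Delta)/2$. Then $\Delta^2=4\kappa^2/(1-\kappa^2)$. The inequality $\Delta\ge\Delta_0$ is equivalent to $\kappa\ge(1+2\sqrt2)/7$, that is, to
$$1+\frac\kappa2+\frac1{2\kappa}\le4\kappa. \tag{3}$$
Consider the potential
$$\Psi=n\,c\cdot a+\frac\kappa2\sum_i\big((x_i-c)\cdot a\big)^2$$
over a block of $b=\lfloor\delta n\rfloor$ injections. Measure positions from the centroid at the start of the block. By Lemma 2(a), all injections in the block have norm at most $1+4\delta$.

For a slot that moves in the block, let $\zeta$ and $\alpha$ be its initial and final $a$-coordinates, and define
$$f=\alpha-\zeta+\frac\kappa2(\alpha^2-\zeta^2).$$
Recentering can only decrease a sum of squares. Hence $\Psi$ grows by at most the sum of $f$ over the moved slots. Maximizing over $\zeta$ and using (3) gives
$$f\le4\kappa+O(\delta). \tag{4}$$
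So a slot that moves at least twice contributes at most $2\kappa+O(\delta)$ per move.

Sort the slots that move exactly once into $O(1/\delta)$ slabs of width $\delta$ according to $\alpha$. Within a slab, the final components in $a^\perp$ lie in a ball of some radius $\beta$, with $\beta^2\le1-\alpha^2+O(\delta)$ for each slot of the slab. Call a slot *exceptional* if its move is longer than $\Delta\beta+\delta$.

By (1), two exceptional slots of one slab end more than $\Delta\beta+\delta$ apart. Their components in $a^\perp$ are therefore more than $\Delta\beta$ apart. By the choice of $\Delta$, each slab has fewer than $n/K$ exceptional slots. If $K\ge\delta^{-3}$, then (4) bounds their total contribution by $O(\delta b)$.

For every other slot that moves once, $g=\alpha-\zeta$ satisfies $\alpha^2+g^2/\Delta^2\le1+O(\delta)$. Expanding the squares verifies the identity
$$f=2\kappa+\kappa\left(\alpha^2+\frac{g^2}{\Delta^2}-1\right)-\frac{(g-2\kappa)^2}{4\kappa}-\kappa\left(\alpha-\frac g2\right)^2,$$
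so $f\le2\kappa+O(\delta)$.

Thus $\Psi$ grows by at most $(2\kappa+O(\delta))b$ per block. Since $nD_t\le\Psi$, we obtain $v\le2\kappa+O(\delta)$. ∎

If $d\ge70\log_2n$, the code bound with $\rho=1-\Delta_0^2/2$ gives $\Delta(n,d-1)\ge\Delta_0$. In that range the two sides of Theorem 10 differ only by $2\eta$ and a constant factor in the number of points packed.

**Corollary 11.** If $n\to\infty$ and $d/\log n\to\infty$, then $v\to2/\sqrt3$.

*Proof.* Averaging squared distances gives $\Delta(N,k)^2\le2N/(N-1)$. For fixed $K$, the code bound gives $\Delta(Kn,d-1)\ge\sqrt2-o(1)$. Finally, $G(\sqrt2)=2/\sqrt3$. ∎

Kloft and Laskov observed in simulations that nearest-out is less secure than average-out in high dimension. Corollary 11 proves this, and shows that the attacker's advantage is about 15 percent.

## 5 Poisoning Attack with Limited Bandwidth

Under the average-out rule, innocuous traffic keeps diluting the attacker's contribution. Under the nearest-out rule, an attack point is removed only when it is the nearest neighbor of a new point. The attacker can make that event rare.

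### 5.1 Learning and Attack Model

We use the Bernoulli mixing model of Kloft and Laskov.

**Axiom 12.** $P$ is a Borel distribution on a separable Hilbert space $\mathcal H$, with mean $0$ and $P(\|y\|<1)=1$. The initial window consists of $n$ independent draws from $P$. At each step, independently with probability $\nu>0$, the attacker submits its next point. Otherwise a fresh draw from $P$ arrives. Attack points are accepted only within distance $1$ of the centroid. Innocuous points are either always accepted or subject to the same test.

The attacker chooses a polygonal path $\Gamma$ starting at $0$. We say that there are *spare directions* in either of two cases:

* $\mathcal H$ is infinite-dimensional; or
* $\mathcal H=\mathcal H_0\oplus E$, where $P$ and $\Gamma$ lie in a fixed space $\mathcal H_0$ and $\dim E\ge32\ln n$.

In both cases there are unit vectors $e_1,\dots,e_n$, called *tags*, with pairwise inner products at most $1/4$. In the second case we choose them in $E$ by the code bound. In the first case we take them far out in an orthonormal basis and let $E$ be their span. We go far enough that the projection $\Pi_E$ satisfies $\mathbb E_P\|\Pi_Ey\|^2\le n^{-4}$, and $\|\Pi_Ew\|\le1/n$ for all $w\in\Gamma$.

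### 5.2 A Blind Attack

The attacker replays innocuous data, adding a different tag to each point. Once a tagged point is stored, a slightly shifted copy with the same tag will replace it. The tag thus serves as a handle on one slot.

Fix a tolerance $0<\eta\le1/2$ and put $R=1+\max_{w\in\Gamma}\|w\|$. Choose $0<\beta\le\eta/4$ so small that the ball $I=B(0,1-4\beta)$ satisfies
$$q:=1-P(I)\le\frac{\eta}{2R}.$$

Choose pairs $(\lambda_k,w_k)$ for $k=0,\dots,k^*$, starting from $(1,0)$. First $\lambda_k$ decreases to $0$ while $w_k=0$. Then $w_k$ runs along $\Gamma$ to its end while $\lambda_k=0$. All increments have size at most $\beta/2$. Define
$$\phi_k(y)=\begin{cases}\lambda_ky+w_k,&y\in I,\\ y,&y\notin I.\end{cases}$$

The attacker draws $p_1,\dots,p_n$ independently from $P$. In round $k=0,\dots,k^*$ it submits
$$\phi_k(p_i)+\beta e_i\qquad\text{for every }i\text{ with }p_i\in I. \tag{5}$$
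This list is fixed in advance. It has at most $(k^*+1)n$ entries, and $k^*$ depends on neither $n$ nor $\nu$.

### 5.3 Attack Effectiveness

**Theorem 13.** Assume Axiom 12 and spare directions. Fix any $P$, $\nu>0$, $\Gamma$ and $\eta$. With probability tending to $1$ as $n\to\infty$, the attack (5) has the following properties.

(a) All its points are accepted.

(b) Throughout round $k$, the centroid is within $\eta$ of $w_k$.

(c) At the end, at least $(1-\eta)n$ stored points are the attacker's.

In particular, every displacement is attainable with $O(n)$ injections at every positive traffic ratio.

The proof is in Appendix A.3. Its main step finds a scale at which an innocuous point almost always either replaces a point of its own cell or lands in an empty cell. Neither event can refill the window.

The window size required by this proof depends on $P$ and $\nu$ and may be very large. For nearly orthogonal data, a simpler attack needs no limit.

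**Proposition 14.** Let $1/n\le\kappa\le1/5$. Suppose all initial and innocuous points have squared norm at most $1-5\kappa$ and pairwise inner products at most $\kappa$ in absolute value. Suppose also that they are orthogonal to orthonormal vectors $a,e_1,\dots,e_{n-1}$. Then for each $k\le n$, a fixed list of $(k+1)(n-1)$ injections achieves displacement $(1-1/n)k\sqrt\kappa/2$, however many innocuous points are interleaved.

*Proof.* Put $\beta^2=1-2\kappa$ and $\tau=\sqrt\kappa/2$. In round $j=0,\dots,k$, submit $\beta e_i+j\tau a$ for all $i<n$. We check inductively that each tag is stored at most once, so that an untagged point is always present.

An innocuous point $y$ has squared distance at most $\|y\|^2+1-3\kappa$ to an untagged point, and at least $\|y\|^2+\beta^2$ to a tagged one. So it never removes a tagged point.

In round $0$ we have $c\perp e_i$ and $\|c\|^2\le1/n+\kappa\le2\kappa$, so $\beta e_i$ is accepted. It replaces an untagged point, since $\beta^2+1-5\kappa<2\beta^2$.

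In later rounds, the squared distance of an injection to the centroid is at most $\beta^2+1/n+(2\tau)^2\le1$. The injection replaces the point with the same tag, which is at distance $\tau<\beta$. ∎

## 6 Poisoning Attack under False Positive Constraints

Kloft and Laskov also consider a learner that is reset when its false positive rate $P(\|y-c\|>1)$ exceeds a level $\alpha$. For nearest-out, the attacker can follow any path that stays clear of this alarm.

**Corollary 15.** If every center within $\eta$ of $\Gamma$ has false positive rate at most $\alpha$, then Theorem 13 also holds for the protected learner.

*Proof.* On the event of Theorem 13(b), no reset occurs. So the protected and unprotected runs coincide. ∎

For example, let $P$ be supported in $B(0,1/2)$. Any $\nu>0$ then permits a displacement of $0.49$ without a single false alarm. For average-out, the expected displacement is at most $\nu/(1-\nu)$.

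## 7 Discussion and Conclusions

The nearest-out rule slows an attacker with full control by a factor of order $1+(\log n)/d$, and by no more. In exchange, when spare directions exist, it gives up the protection that innocuous traffic provides. The bandwidth theorems of Kloft and Laskov concern average-out and are not contradicted. What fails is their transfer to nearest-out.

Later work on online poisoning has mostly studied learners that update a parameter vector. Wang and Chaudhuri (2018) and Wang, Jha and Chaudhuri (2019) study attacks and filtering defenses for online gradient descent. Zhang, Zhu and Lessard (2019) cast poisoning as optimal control. Bose et al. (2025) derive dual certificates against adaptive attackers under Bernoulli mixing, including for mean estimation. These methods have not, to our knowledge, been applied to nearest-neighbor replacement. Borovkov and Odell (2006) study related Voronoi replacement processes without an adversary.

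Three questions remain open here. For constant $L>1/70$, we have in general only the order of $v$. Theorem 13 does not cover a fixed finite dimension. Finally, as in the theory of Kloft and Laskov, our attacker may submit arbitrary feature vectors. Restricting it to images of valid inputs preserves our upper bounds but may obstruct the attacks.

## Appendix A. Auxiliary Material and Proofs

### A.1 Proof of Lemma 3

Put $h=\gamma2^{-L}/100$. Since $n(10h)^d<(\gamma/8)^d$, some $z\in B(0,\gamma/8)$ is farther than $10h$ from every slot. Choose $n$ targets in $B(z,h)$ that are $h2^{-L}$-separated. We fill them in order of increasing $a$-coordinate.

To fill the next target $y$, take the uncollected slot nearest to $z$. Move it radially toward $z$, from radius $s$ to $s'=\max(s/2+h,4h)$, until it reaches radius $4h$. Each move is shorter than $s'-h$, so no collected slot is as close to the new point. No other uncollected slot is as close either, unless it coincides with the moving slot, in which case the tie is irrelevant. This stage takes $O(\log(1/h))$ moves.

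The sphere of radius $4h$ about $z$ has clearance $3h$. Walk along it in $O(1)$ moves to a point $y+sa$ with $3h\le s\le5h$. Then descend to $y$ in at most $L+O(1)$ moves. The collected slots satisfy the conditions for a descent. The uncollected ones are at least $6h$ away and do not interfere.

Every injection has norm at most $Q=(1-\gamma)/2+\|z\|+4h$. Let $x_i^0$ be the initial points. At all times, slot $i$ is within $\|z\|+4h$ of $\lambda_ix_i^0$ for some $\lambda_i\in[0,1]$. Since
$$\sum_i\lambda_ix_i^0=\sum_i(\lambda_i-\tfrac12)x_i^0,$$
we also have $\|c\|\le Q$. As $2Q<1$, every injection is accepted. ∎

### A.2 Proof of Lemma 6

Put $\rho_b=(\varepsilon/3)2^{-Jb}$ for $b=0,\dots,B$. Cover the ball of radius $\Lambda$ by at most $(3\Lambda/\rho_B)^d$ balls of radius $\rho_B$, and divide the slots among them. It suffices to show that a group $S$ lying in one ball $B(z,\rho_B)$ at time $t$ has made at least $B(J-2)(|S|-8^{Jd})$ moves since its marked moves.

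For $i\in S$, let $t_{i,b}$ be the earliest time from which slot $i$ stays in $B(z,\rho_b)$ through time $t$. Its marked move is longer than $2\rho_0$, so that move occurs no later than $t_{i,0}$. In particular, at time $t_{i,b}-1$ the slot is outside $B(z,\rho_b)$.

Let $m_{i,b}$ count the moves of slot $i$ in $(t_{i,b},t_{i,b+1}]$. These intervals are disjoint for different $b$. So it suffices to show, for each $b<B$, that at most $8^{Jd}$ slots have $m_{i,b}<J-2$.

Write $\rho=\rho_b$. Let $s=\min_it_{i,b+1}$, attained by a slot $i_0$. From time $s$ through time $t$, this slot stays within $\rho2^{-J}$ of $z$. Take $i\ne i_0$ with $m_{i,b}<J-2$. Then $t_{i,b+1}>s$, since only one slot moves at a time. Put $s'=\max(s,t_{i,b}-1)$.

Suppose slot $i$ is farther than $\rho/2$ from $z$ at time $s'$. By Lemma 2(c), the number $m$ of its moves in $(s',t_{i,b+1}]$ satisfies
$$2\rho2^{-J}>2^{-m}\rho/2,$$
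so $m\ge J-1$. All but at most one of these moves are counted in $m_{i,b}$, a contradiction.

Hence slot $i$ lies in $B(z,\rho/2)$ at time $s'$. This forces $s'=s\ge t_{i,b}$. Between times $t_{i,b}-1$ and $s$, the slot has traveled more than $\rho/2$ in at most $J$ moves. So at time $s$, one of its last $J$ moves has length at least $\rho/(2J)$.

By Lemma 2(b), all such slots are $4^{-J}\rho/(2J)$-separated at time $s$, and they lie in $B(z,\rho/2)$. Including $i_0$, their number is at most
$$(1+2J4^J)^d+1\le8^{Jd}.\qquad∎$$

### A.3 Proof of Theorem 13

**Step 1: reduction.** Let $m_k=\mathbb E_P\phi_k(y)$. Since $P$ has mean zero,
$$m_k=(1-q)w_k+(1-\lambda_k)\,\mathbb E_P[y\,\mathbf 1_{y\notin I}].$$
Because $w_k=0$ unless $\lambda_k=0$, this gives $\|m_k-w_k\|\le(1-\lambda_k)\eta/2$. Hence $\|\phi_k(y)-m_k\|\le1-4\beta$ for $y\in I$.

We will prove that
$$\|c-m_k\|\le2\beta \tag{6}$$
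throughout round $k$, including just before its first injection, provided all earlier injections were accepted. By induction on time, this implies (a) and (b).

**Step 2: cells.** Put $C=2(k^*+1)/\nu$. Fix a small $\delta>0$, and let $M=\lceil1/\delta\rceil$ and $\varepsilon_1=\beta/4$.

For $j=1,\dots,M$, choose a finite family of disjoint compact *cells* of level $j$ with total probability at least $1-\delta$. Each cell has diameter at most $\varepsilon_j$ and lies in $I$ or in its complement. Such families exist by separability and inner regularity. Then choose $0<\varepsilon_{j+1}<\varepsilon_j$ so that distinct cells of level $j$ are more than $2\varepsilon_{j+1}$ apart. None of these choices depends on $n$.

By the law of large numbers, Markov's inequality and a union bound, the following hold with probability tending to $1$.

* The attack ends within $Cn$ steps.
* Every cell $A$ contains $nP(A)+o(n)$ initial points and $nP(A)+o(n)$ of the $p_i$.
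* At each level, only $O(\delta Cn)$ of the initial points, the innocuous points and the $p_i$ lie outside all cells.
* All these points have $E$-projection of norm at most $1/n$.

Fix such a realization, with $n$ large.

**Step 3: tags.** Call a stored point *tagged* if the attacker submitted it. Projection onto $E$ shows that a point with tag $i$ is at distance at least $\beta-o(1)$ from every initial or innocuous point. It is at distance at least $\sqrt{3/2}\,\beta-o(1)$ from every point with another tag.

Consecutive submissions with tag $i$ are at most $\beta/2$ apart. So if tag $i$ is stored, its next submission replaces it. Each tag is therefore stored at most once, and always at its latest position.

For an untagged point $u$ we also have
$$\|p_i+\beta e_i-u\|^2=\beta^2+\|p_i-u\|^2+o(1). \tag{7}$$

**Step 4: choice of scale.** The *base* of an innocuous step is the arriving point. The base of the injection $p_i+\beta e_i$ in round $0$ is $p_i$. For a step with a base, let $\ell$ be the distance from the base to the untagged stored points, with $\ell=\infty$ if there are none.

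The intervals $(\varepsilon_{j+1},\varepsilon_j]$ are disjoint. So for some $j$, at most $\delta Cn$ steps of the run have $\ell$ in that interval. Fix this level and call those steps *critical*. Call a step with a base *bad* if it is critical or if it removes an untagged point lying in no cell. There are $O(\delta Cn)$ bad steps.

Consider an accepted step that is not bad and has its base in a cell $A$. Suppose $A$ contains an untagged stored point. We claim that the step removes such a point.

Indeed, $\ell\le\varepsilon_j$, and hence $\ell\le\varepsilon_{j+1}<\beta/4$. By Step 3 and (7), the removed point is untagged and within $2\varepsilon_{j+1}$ of the base. It lies in some cell, and by separation that cell is $A$.

**Step 5: counting.** At the current time, define three counts for each cell $A$:

* $U_A$, the number of untagged stored points in $A$, with initial value $U_A^0$;
* $V_A$, the number of round-$0$ injections so far with base in $A$;
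* $B_A$, the number of bad steps so far with base in $A$.

Then
$$U_A\le\max(1,U_A^0-V_A)+B_A. \tag{8}$$
This follows by induction, and only steps with base in $A$ need checking. If $U_A=0$ before such a step, then $U_A\le1$ after it. Suppose instead that $U_A\ge1$.

An innocuous step either is bad, which raises the right side by one, or leaves $U_A$ unchanged by Step 4. An injection never raises $U_A$. It either is bad, so that the right side does not fall, or lowers $U_A$ by one. This proves (8).

Define the *source* of a stored point to be $p_i$ if it has tag $i$, and the point itself if it is untagged. Let $N_A$ count the stored points with source in $A$. By Step 3 and (8),
$$N_A\le V_A+U_A\le nP(A)+o(n)+B_A.$$
All but $O(\delta Cn)$ of the $n$ sources lie in cells. These upper bounds therefore imply
$$\sum_A|N_A-nP(A)|=O(\delta Cn). \tag{9}$$

After round $0$, we have $U_A^0-V_A=o(n)$ for each cell $A\subset I$. By (8), these cells then hold only $O(\delta Cn)$ untagged points in total.

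**Step 6: the centroid.** During round $k$, all but $O(\delta Cn)$ stored points have a source $y$ in some cell $A$ and lie within $3\beta/2$ of $\phi_k(y)$. For tagged points this follows from Step 3. For untagged points it follows from Step 5, since $\phi_0$ is the identity and every $\phi_k$ is the identity outside $I$.

The map $\phi_k$ is $1$-Lipschitz on $A$, so $\phi_k(y)$ is within $\beta/4$ of every other value of $\phi_k$ on $A$. All vectors involved have norm at most $R+1$. Together with (9), this gives
$$\|c-m_k\|\le\tfrac74\beta+O(\delta CR).$$
For small enough $\delta$, this is (6).

Finally, the number of untagged points at the end is at most $qn+O(\delta Cn)$. For small enough $\delta$ this is at most $\eta n$, which proves (c). ∎
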